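# Parallelizability of Algebraic Circuits Is Decidable for Three Elements but, Unless P = NC, Not for Four

Claude

*Autonomous unpublished manuscript*

**Abstract**

Moore and Pnin showed that cellular automata (CAs) and algebraic circuits can be predicted quickly in parallel if their algebra decomposes into linear ones. They asked for a finite algebraic criterion for fast prediction. For circuits, we find the exact size of algebra at which such criteria cease to exist, assuming $\mathbf P\ne\mathbf{NC}$.

For every algebra with at most three elements, CIRCUIT VALUE is in $\mathbf{ACC}^1$ or is $\mathbf P$-complete, and an explicit test says which. For algebras with four elements, and finitely many operations of arbitrary arity, it is undecidable whether CIRCUIT VALUE is in $\mathbf{NC}$, unless $\mathbf P=\mathbf{NC}$. Under the same assumption the question is undecidable for finite algebras of arbitrary size with one binary operation, whether we consider their circuits or their CAs.

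These results rest on a dichotomy for partial Boolean gates. A finite set of them is linear in one of four specific senses or is $\mathbf P$-complete, and it can be $\mathbf P$-complete without being able to compute the AND of two bits.

## 1 Introduction

A *partial operation* is one that is defined only on some of its inputs. A simple example is addition of bits without overflow:

$$0\dotplus 0=0,\qquad 0\dotplus 1=1\dotplus 0=1,\qquad 1\dotplus 1\ \text{undefined}.$$

It becomes an ordinary operation if we adjoin an error value $\bot$, which is returned in the undefined case and whenever an input is $\bot$. The resulting table is not linear. Even so, a circuit of these gates is easy to evaluate in parallel: we compute as though no error could occur, and look for errors afterwards.

Operations of this kind turn out to govern a general question. A one-dimensional CA can be put in the form $s_{t,x}=s_{t-1,x}\cdot s_{t-1,x+1}$, so predicting it means evaluating a particular circuit over a finite algebra. Moore and Pnin [12] showed that circuits of any shape can be evaluated in $\mathbf{ACC}^1$ if the algebra is an iterated quasidirect product of linear ones. They expressed the hope that finitely many identities might characterize the algebras whose CAs lie in $\mathbf{ACC}^1$ or in $\mathbf{NC}$. More broadly, can we tell from an algebra's tables whether it allows fast prediction?

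For circuits, the known classifications suggest that we can. Decidable criteria separate $\mathbf{NC}$ from $\mathbf P$-completeness for two-element algebras [5, 16], monoids [2], quasigroups [13] and semirings [4]. In each case the hard algebras are those that can simulate Boolean gates one at a time. Kawałek and Krzaczkowski [9] study related non-uniform classes using universal algebra.

We show that this pattern extends to all algebras of order three (theorem 2), provided that we include a new source of hardness coming from partial gates (theorem 1). At order four it breaks down. We construct four-element algebras whose CIRCUIT VALUE problem is $\mathbf P$-complete if a given program halts, and in $\mathbf{NC}^2$ if it does not (theorem 3). We then transfer this to CAs (theorem 4). Unless $\mathbf P=\mathbf{NC}$, the $\mathbf{NC}$ version of Moore and Pnin's question has a negative answer even if identities are replaced by an arbitrary algorithm.

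Undecidability is familiar for CAs [8, 14], where the lattice can hold a tiling or the history of a Turing machine. The difficulty here is that the fast algorithm must work on every circuit, however it is wired. Undecidable structural properties of finite algebras are also known, notably through McKenzie's constructions with an absorbing element [11]. Closest in spirit is Larrauri's theorem [10] that one cannot decide whether certain linear relaxations solve a given promise constraint satisfaction problem. Our fast algorithm is also a linear relaxation. We must show in addition that when it fails, the problem itself is hard.

## 2 Definitions

An *algebra* $A$ is a finite set with finitely many operations of any arities, given by their tables. Its *order* is its number of elements. It is *binary* if it has just one operation, of arity two.

A *circuit* over $A$ is a list of gates. Each is an input labelled by an element of $A$, or applies an operation to earlier gates. We write $v(g)$ for the value of gate $g$. The *subcircuit* of $g$ consists of $g$ and all gates with a path to it.

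The CIRCUIT VALUE problem $\mathrm{CV}(A)$ asks whether the value of the last gate lies in a given subset of $A$. For a binary algebra, *predicting its CA* means answering the same question about $s_{t,0}$, given $s_{0,0},\dots,s_{0,t}$. Both problems are in $\mathbf P$.

A *polynomial* of $A$ is a function built from variables, constants and the operations. A *congruence* is an equivalence relation preserved by all unary polynomials. An algebra is *simple* if its only congruences are equality and the total relation.

A *partial Boolean gate* is a function from a subset of $\{0,1\}^k$ to $\{0,1\}$. Adjoining $\bot$ as above turns a finite set $\Gamma$ of such gates into an algebra $\Gamma^\bot$ of order three.

We use the standard uniform classes

$$\mathbf{LOGSPACE}\subseteq\mathbf{AC}^1\subseteq\mathbf{ACC}^1\subseteq\mathbf{NC}^2\subseteq\mathbf{NC}\subseteq\mathbf P,$$

and completeness is under logspace many-one reductions. Evaluating circuits of NAND gates, or of AND and OR gates, is $\mathbf P$-complete [6]. We also need the following known results.

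**Lemma 0.**

1. *Circuits of ORs and constants can be evaluated in $\mathbf{ACC}^1$. So can circuits of ANDs and constants, and circuits of affine gates modulo a fixed prime* [12].
2. *Suppose a set of total Boolean functions contains the projections and constants and is closed under composition. Then it contains both AND and OR, or consists of ANDs and constants, or consists of ORs and constants, or consists of affine functions mod 2* [16].
3. *Whether a linear system with integer coefficients has a rational solution can be decided in $\mathbf{NC}^2$* [1].

## 3 Linear gates

We first make precise the idea of looking for errors afterwards.

**Lemma 1.** *Suppose $A$ is obtained from partial operations by adjoining $\bot$. Suppose each gate $g$ of a circuit is given a candidate value other than $\bot$, which is correct whenever $v(g)\ne\bot$. Then all the values can be found in $\mathbf{AC}^1$.*

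**Proof.** Call a gate faulty if its candidate differs from its input label, or from the result of applying its operation to its arguments' candidates. If $v(g)\neq\bot$, all candidates in the subcircuit of $g$ are correct, so none of its gates is faulty. Conversely, if none is faulty then all these candidates are correct by induction. So $v(g)=\bot$ exactly when some faulty gate has a path to $g$. Reachability is in $\mathbf{AC}^1$. ∎

**Definition.** A finite set $\Gamma$ of partial Boolean gates is *linear* if at least one of the following holds. In each case agreement is required only on the gate's domain.

- **(a)** Every gate agrees with a constant or an OR of some of its arguments.
- **(b)** Every gate agrees with a constant or an AND of some of its arguments.
- **(c)** For every gate $f$, each of $f$ and $\neg f$ agrees with a constant or an OR of literals (arguments or their negations).
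- **(d)** For some prime $p$, every gate agrees mod $p$ with an affine function.

Linearity is decidable. The first three conditions are finite checks. Condition (d) asks whether a fixed integer linear system is solvable modulo some prime. For every prime dividing none of the non-zero minors of its augmented matrix, the answer is the same as over $\mathbb Q$.

Now consider a circuit over $\Gamma$ whose inputs are bits or blanks. An input bit is *forced* to its value, and a blank is not forced. Any other gate is forced to $c$ if its operation is defined and equal to $c$ on every tuple of bits that agrees with its forced arguments.

**Lemma 2.** *If $\Gamma$ is linear, we can assign a bit to every gate in $\mathbf{ACC}^1$ so that each forced gate receives its forced value.*

**Proof.** Replace blanks by 0, replace each gate by its expression from the definition, and evaluate by lemma 0. We check by induction that forced gates come out right. In cases (a) and (b) this is immediate.

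In case (d) we compute mod $p$. An unforced argument of a forced gate has coefficient zero, since flipping it does not change the output. So its computed value does not matter. At the end we replace any residue other than 0 or 1 by 0.

In case (c) we keep two wires for each gate, one for $f$ and one for $\neg f$. An expression containing two complementary literals can be replaced by the constant 1. After that, whatever truth values an expression receives from unforced arguments are those of some tuple of bits. So both wires of a forced gate are correct. ∎

## 4 Non-linear gates

We now show that every other set of gates is $\mathbf P$-complete. Such gates may be unable to combine two independent bits. We will therefore maintain all functions of any $K$ bits at once, much as lift-and-project methods do [17], and show that the gates can pass from $K$ bits to $K+1$.

Fix a finite set $\Gamma$ that is not linear. Let $\Omega$ be a finite set, and suppose we are given some Boolean functions on $\Omega$, including the constants. A function is *obtainable* if it can be built from these by applying gates of $\Gamma$ pointwise, where each application must be defined at every point. A subset of $\Omega$ is *available* if its indicator and the indicator of its complement are both obtainable.

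**Lemma 3.** *There is an $m\ge2$, depending only on $\Gamma$, for which the following rules hold.*

- **Union.** *Given any family of disjoint sets, if every union of fewer than $m$ of them is available, then so is the union of all of them.*
- **Removal.** *Let $X,B_1,\dots,B_{m-1}$ be disjoint, and write $B_J=\bigcup_{j\in J}B_j$. If $B_J$ and $X\cup B_J$ are available for every non-empty $J$, then so is $X$.*

**Proof.** Let $m=2^k$, where $k$ is the largest arity in $\Gamma$. Consider functions on $\{0,1,\dots,m\}$, and let $\delta$ be the indicator of the point 0.

Since (a) fails, some gate $f$ is neither constant nor an OR. Let $I$ be the set of arguments that vanish throughout $f^{-1}(0)$. Since $f$ is not their OR, they all vanish at some $\alpha\in f^{-1}(1)$. Place $\alpha$ at the point 0, and list all of $f^{-1}(0)$, with repetitions, at the points $1,\dots,m$. No coordinate of this list is $\delta$, and applying $f$ gives $\delta$. Thus $\delta$ can be obtained from functions other than $\delta$.

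Dually, since (b) fails, $\neg\delta$ can be obtained from functions other than $\neg\delta$. Since (c) fails, the same argument with $I$ a set of literals obtains one of $\delta,\neg\delta$ from functions different from both. Combining these facts, both $\delta$ and $\neg\delta$ can be obtained from the remaining functions. Those are the indicators of proper subsets of $\{1,\dots,m\}$ and their negations.

Now take disjoint $B_1,\dots,B_m\subseteq\Omega$. Pull this construction back along the map that sends $B_j$ to $j$ and everything else to 0. We get:

$(*)$ If the union of each proper subfamily of $B_1,\dots,B_m$ is available, so is the whole union.

The union rule follows by induction on the number $n\ge m$ of sets. Merge the last $n-m+1$ of them into one and apply $(*)$.

For the removal rule, let $B_m$ be the complement of $X\cup B_1\cup\dots\cup B_{m-1}$. The union of a proper subfamily is empty, or is some $B_J$, or is the complement of some $X\cup B_J$ with $J$ non-empty. By $(*)$ the complement of $X$ is available, and hence so is $X$. ∎

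The failure of (d) gives us signed combinations that vanish on a gate's inputs but not on its output. Below, congruence mod 0 means equality.

**Lemma 4.** *For each integer $k\ge0$ other than 1, there are an integer $k'>0$, a gate $f\in\Gamma$, and integers $c_\alpha$ indexed by the domain of $f$, such that*

$$\sum_\alpha c_\alpha=0,\qquad \sum_\alpha c_\alpha\,\alpha\equiv0\pmod k,\qquad \sum_\alpha c_\alpha f(\alpha)=k'. \tag{1}$$

*If $k>1$, we can take $k'<k$.*

**Proof.** Some gate is not affine over $\mathbb Q$, since otherwise (d) would hold for any prime dividing none of the denominators. For that gate, linear duality gives rational $c_\alpha$ for which the first two sums vanish and the third does not. Scaling them settles the case $k=0$.

For $k>1$, take a prime $p\mid k$ and a gate $f$ that is not affine mod $p$. Duality gives integers for which the three sums are $0,0,1$ mod $p$. The gate takes both values. By adding multiples of $p$ to one $c_\alpha$ with $f(\alpha)=1$, and then to one with $f(\alpha)=0$, we make the third sum exactly 1 and the first exactly 0. Now multiply by $k'=k/p$. ∎

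Starting from 0, the steps $k\mapsto k'$ reach 1 after finitely many stages. We fix one such sequence.

An *$R$-cube* in $\Omega$ is a family of disjoint non-empty sets, called *cells*, indexed by $\{0,1\}^R$. Its *origin* is the cell with index 0. An *edge* is the union of two of its cells whose indices differ in one place.

**Lemma 5.** *There is an $R$, depending only on $\Gamma$, with the following property. Take fewer than $m$ disjoint $R$-cubes. If every disjoint union of their edges is available, then so is the union of their origins.*

**Proof.** Let $R=r+m^2$, with $r$ chosen below. The *core* of a cube consists of the cells whose last $m^2$ coordinates are zero. Give a cell *charge* $+1$ or $-1$ according as its index has an even or odd number of ones. Let $H(k)$ be the statement:

> A union of core cells is available whenever its total charge in each core is $0$ mod $k$.

It suffices to prove $H(1)$. We prove $H(0)$, and then follow the sequence $k\mapsto k'$.

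*Proof of $H(0)$.* A set with zero charge in each core is a disjoint union of *dipoles*, that is, pairs of oppositely charged cells in one core. By the union rule we need only treat dipoles $D_1,\dots,D_q$ with $q<m$.

Join the two cells of each dipole by $m-1$ paths. Each path has its own private coordinate among the last $m^2$. It flips that coordinate, follows a shortest route in the first $r$ coordinates, and flips it back. The interiors of all these paths are disjoint from each other and from the cores. Each path has an even number of cells, so both the path and its interior are disjoint unions of edges.

We claim that $D_1\cup\dots\cup D_s\cup Y$ is available whenever $Y$ is a disjoint union of edges avoiding these $s$ dipoles and their paths. For $s=0$ this is the hypothesis. For $s>0$, let $B_1,\dots,B_{m-1}$ be the interiors of the paths of $D_s$. For non-empty $J$, both $B_J$ and $D_s\cup B_J\cup Y$ are disjoint unions of edges, and they avoid the first $s-1$ dipoles and their paths. The claim follows by induction and the removal rule. Now take $s=q$ and $Y=\emptyset$.

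*Proof that $H(k)$ implies $H(k')$.* Take $f$ and $c_\alpha$ from (1), and put $L=m\sum_\alpha|c_\alpha|$. We choose $r$ so that $2^{r-1}\ge m(k'+1+L)$ at every stage of our fixed sequence.

A set whose charges are divisible by $k'$ splits into dipoles and sets of $k'$ equally charged cells in one core. By the union rule we need only treat a union $X$ of fewer than $m$ such pieces. It has fewer than $m(k'+1)$ cells, and its charge in core $i$ is $t_ik'$ with $|t_i|<m$.

Choose $B_1,\dots,B_{m-1}$ disjoint from $X$ and from each other, each consisting of $L$ cells of each sign in each core. At least $L$ cells of each sign remain unused in each core. Every $B_J$ is available by $H(0)$. By the removal rule, it suffices to show that $Y=X\cup B_J$ is available for non-empty $J$.

Fix $b\in\{0,1\}$. We will obtain the function equal to $b$ on $Y$ and $1-b$ elsewhere. Put $\sigma=2b-1$, so that (1) gives

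$$\sum_{\alpha:\,f(\alpha)=b}c_\alpha=\sigma k'. \tag{2}$$

Choose tuples $\beta,\gamma$ with $f(\beta)=b$ and $f(\gamma)=1-b$. Label the points of $\Omega$ by tuples in the domain of $f$, as follows.

1. In core $i$, give each label $\alpha$ to $|t_ic_\alpha|$ cells of total charge $\sigma t_ic_\alpha$. Take these cells inside $Y$ if $f(\alpha)=b$, and outside $Y$ otherwise. At most $L$ cells are needed in each core, so there is room.
2. Give the label $\beta$ to the rest of $Y$.
3. Give the label $\gamma$ to the rest of $\Omega$.

Applying $f$ to the labels gives the desired function. It remains to obtain each coordinate of the labelling.

By (2), the cells labelled in step 1 account for all the charge of $Y$. So those labelled in step 2 have total charge zero in each core. The set where the $j$'th coordinate of the label differs from $\gamma_j$ is therefore a union of core cells, with charge

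$$\pm\, t_i\sum_\alpha c_\alpha(\alpha_j-\gamma_j)\equiv0\pmod k$$

in core $i$. It is available by $H(k)$, so that coordinate is obtainable. ∎

**Lemma 6.** *There is a $K$ such that every Boolean function on $\Omega=\{0,1\}^{K+1}$ is obtainable from the functions that depend on at most $K$ coordinates.*

**Proof.** Let $d_0=R+m$ and $K=md_0$. We show for $d_0\le d\le K+1$ that every disjoint union of subcubes of codimension $d$ is available. The case $d=K+1$ is the lemma. By the union rule, we may always assume there are fewer than $m$ subcubes.

For $d=d_0$, such a union depends on fewer than $K$ coordinates.

Now assume the statement for $d$, and take fewer than $m$ disjoint subcubes of codimension $d+1$. For each pair of them, mark in both a coordinate that they fix to opposite values. In each subcube, release $R$ of its unmarked fixed coordinates. The enlarged subcubes are still disjoint. Each is an $R$-cube whose origin is the original subcube, and whose edges are subcubes of codimension $d$. Apply lemma 5. ∎

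**Theorem 1.** *Let $\Gamma$ be a finite set of partial Boolean gates. If $\Gamma$ is linear, $\mathrm{CV}(\Gamma^\bot)$ is in $\mathbf{ACC}^1$. Otherwise it is $\mathbf P$-complete, by a reduction that produces only circuits in which every gate is defined.*

**Proof.** Treat inputs labelled $\bot$ as blanks. A gate whose value is a bit is forced to that bit, so lemmas 1 and 2 give the first statement.

For the second, take a circuit of $n$ gates, with the inputs listed first and all other gates NANDs. For every $K$-tuple $(g_1,\dots,g_K)$ of its gates, allowing repetitions, and every $h:\{0,1\}^K\to\{0,1\}$, we build a gate over $\Gamma$ with value $h(v(g_1),\dots,v(g_K))$.

If the tuple consists of inputs, this is a known constant. Otherwise its latest gate $g$ is the NAND of two earlier gates. The required value is then a function of $K+1$ gates that all precede $g$. Lemma 6 computes it from values already built, using one of finitely many fixed circuits in which no gate is ever undefined.

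The result has size $\mathcal O(n^K)$, can be written down in logarithmic space, and computes in particular the original output. ∎

**Example.** Let $\Gamma$ consist of $\neg$, $\dotplus$, and the six-argument gate

$$f(x,y,z,xy,yz,xz)=xyz,$$

defined only on the eight tuples of this form. Negation violates (a) and (b). The gate $\dotplus$ violates (c), since every literal is true at $(0,1)$ or at $(1,0)$. The alternating sum over the eight tuples kills constants and all six arguments but gives $\pm1$ on $f$, so (d) fails. Thus $\Gamma$ is $\mathbf P$-complete.

However, no everywhere-defined circuit over $\Gamma$ computes the AND of two variables. Every gate in such a circuit satisfies $\phi(00)+\phi(11)=\phi(01)+\phi(10)$. This identity is clearly preserved by $\neg$ and $\dotplus$. It is preserved by $f$ because every non-trivial affine relation among the eight tuples involves all eight.

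## 5 Algebras of order three

Theorem 1 supplies the one difficult case in the classification at order three. The remaining argument is an elementary version of the localization method of tame congruence theory [7].

For a two-element subset $U\subseteq A$, the *induced operations* on $U$ are the restrictions of those polynomials that map tuples from $U$ into $U$. Lemma 0(2) applies to them.

**Theorem 2.** *Let $A$ be an algebra of order at most three. Then $\mathrm{CV}(A)$ is $\mathbf P$-complete if any of the following holds.*

1. *The induced operations on some two-element subset include AND and OR.*
2. *The polynomials of some two-element quotient include AND and OR.*
3. *For some two-element subset $V$, restricting the operations of $A$ to $V$ gives a set of partial Boolean gates that is not linear. Here a restricted operation is undefined when its value is outside $V$.*

*Otherwise $\mathrm{CV}(A)$ is in $\mathbf{ACC}^1$. The three conditions are decidable.*

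**Proof.** Conditions 1 and 2 let us simulate monotone circuits, and condition 3 gives hardness by theorem 1. The first two can be tested by generating all binary polynomials. Assume from now on that all three fail. Orders one and two follow from lemma 0, so let $|A|=3$.

Suppose first that $A$ has a congruence with classes $U$ and $\{w\}$. By lemma 0 we can evaluate the circuit in the quotient, which tells us which gates equal $w$. After substituting these constants, each remaining gate is an induced operation on $U$. Lemma 0 applies again.

Next suppose that every unary polynomial is a constant or a permutation. Pálfy's theorem [15] says that a finite algebra with this property and at least three elements either has only operations depending on at most one argument, or has the same polynomials as a vector space. In the first case a gate is evaluated along a single path, in logarithmic space. In the second, all gates are affine mod 3.

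We are left with a simple algebra in which some unary polynomial has a two-element range $U=\{0,1\}$. Let $E$ be the set of unary polynomials with values in $U$. The relation "$e(a)=e(a')$ for all $e\in E$" is a congruence and is not total. So $E$ separates points.

Draw an *arrow* from $p(0)$ to $p(1)$ for each unary polynomial $p$ with $p(0)\ne p(1)$. A unary polynomial takes an arrow to an arrow or collapses it. So the connected components form a congruence, and by simplicity the arrows connect $A$.

Consider $F=e\circ f$, where $e\in E$ and $f$ is an operation. When each argument of $F$ is held constant or restricted to an arrow, $F$ becomes an induced operation on $U$. For $b\in A$, write $F_i(a)=F(b,\dots,b,a,b,\dots,b)$ with $a$ in position $i$. Each $F_i$ belongs to $E$.

Suppose the induced operations are affine mod 2. Choose $b$ joined by arrows to both other elements. Every tuple then lies in a product of arrows that also contains $(b,\dots,b)$, so

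$$F(a_1,\dots,a_k)=\text{const}+\sum_iF_i(a_i)\pmod 2 .$$

Thus the bits $e(v(g))$, for all $e\in E$ and all gates $g$, obey an affine circuit. We find them by lemma 0, and they determine the values.

Otherwise, after exchanging 0 and 1 if necessary, the induced operations are ANDs and constants. Every $e\in E$ is then non-decreasing along arrows. Since $E$ separates points, there is no directed cycle. This leaves three cases.

*Case 1: there are just two arrows, and both point to $b$.* Again every tuple lies in a product of arrows with $(b,\dots,b)$, and now

$$F(a_1,\dots,a_k)=\bigwedge_iF_i(a_i). \tag{3}$$

So the bits $e(v(g))$ obey a circuit of ANDs, and lemma 0 applies.

*Case 2: there is a directed path of length two, ending at $b$.* Order $A$ along the path, so that $F$ is monotone. To prove (3) again, it suffices to show that $F^{-1}(1)$ is closed under coordinatewise minimum.

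Let $F(x)=F(y)=1$. Descend from $\max(x,y)$ to $x$ one arrow at a time, through tuples $x^0,x^1,\dots$, and similarly to $y$ through $y^0,y^1,\dots$. By monotonicity $F(\min(x^i,y^j))=1$ when $i=0$ or $j=0$. The two descents change disjoint sets of coordinates, so each square of this grid is a product of two arrows. An AND or constant that equals 1 on the three upper corners of a square equals 1 on the fourth. Filling in the grid gives $F(\min(x,y))=1$.

*Case 3: there are just two arrows, and both leave $b$.* Let $V=A\setminus\{b\}$. Changing an argument from $b$ to an element of $V$ either leaves an operation's value unchanged or moves it along an arrow. In particular, it cannot change a value that lies in $V$.

Regard the circuit as one over the restrictions to $V$, with inputs labelled $b$ as blanks. By induction, each gate with value in $V$ is forced to that value. Since condition 3 fails, lemma 2 gives elements $c_g\in V$ such that $v(g)\in\{b,c_g\}$ for every gate.

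Choose a polynomial $p_g$ with $p_g(0)=b$ and $p_g(1)=c_g$. Choose $e_g\in E$ separating these two elements; by monotonicity $e_g(b)=0$ and $e_g(c_g)=1$. The bits $d_g=e_g(v(g))$ satisfy $v(g)=p_g(d_g)$. For a gate $g=f(g_1,\dots,g_k)$ we therefore have

$$d_g=e_g\big(f(p_{g_1}(d_{g_1}),\dots,p_{g_k}(d_{g_k}))\big).$$

This is an induced operation, so it is an AND or a constant. Lemma 0 finishes the proof. ∎

## 6 Algebras of order four

A *Collatz program* consists of a starting number and a function on the non-negative integers of the form

$$T(Mn+r)=a_rn+b_r\qquad(0\le r<M),$$

where $M\ge2$ and the $a_r,b_r$ are non-negative integers. It *halts* if the orbit of the starting number contains 1. Conway [3] showed that halting is undecidable.

**Theorem 3.** *From a Collatz program we can compute an algebra $A$ of order four with the following properties. If the program halts, $\mathrm{CV}(A)$ is $\mathbf P$-complete. If it does not, $\mathrm{CV}(A)$ is in $\mathbf{NC}^2$.*

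The idea is to view three of the values as points of the plane. The linear equations satisfied by a circuit will determine each value up to a line. The slopes of these lines can be arbitrarily large integers, even though the algebra is finite, and we run the program on the slopes.

**Proof.** *The algebra.* We use two Collatz programs with the same modulus, written $T_j(Mn+r)=a_{jr}n+b_{jr}$ with starting numbers $n_j$, for $j=1,2$. The first is $T_1(n)=n+1$ with $n_1=0$, and the second is the given one. Let $O_j$ be their orbits, so that $O_1$ contains every $n\ge0$. Put $D=M+2$ and

$$S=\{Dn+j:\ j\in\{1,2\},\ n\in O_j\}.$$

All members of $S$ are positive, and the given program halts exactly when $D+2\in S$.

The elements of $A$ are $0,1,*$ and $\bot$. We identify the first three with the points

$$(x,z)=(0,0),\ (1,0),\ (0,1)$$

respectively, and call them *legal*. We define partial operations on the legal values and then adjoin $\bot$. Two of them are $\neg$ and $\dotplus$, defined only on bits.

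The other operations have extra arguments grouped into *registers*. A register consists of $2B$ arguments, which must be bits. Its value is the sum of the first $B$ minus the sum of the last $B$. We write $P\doteq Q$ to mean that the operation has a register devoted to this equation, and that $P-Q$ must equal the value of that register.

Below, $(x,z)$ is the output, $(x_1,z_1)$ and $(x_2,z_2)$ are legal arguments, and $u,u'$ are arguments that must be bits. For $j=1,2$ and $0\le r<M$ we define

$$
\begin{array}{ll}
\mathrm{seed}_j: & z=uu',\qquad x\doteq(Dn_j+j)\,z,\\[6pt]
\mathrm{step}_{jr}: & z_2\doteq z_1,\qquad x_2\doteq M(x_1-z_1)+(Dr+j)\,z_1,\\[2pt]
& z\doteq z_1,\qquad\ \ x\doteq a_{jr}(x_1-z_1)+(Db_{jr}+j)\,z_1,\\[6pt]
\mathrm{halt}: & x_1\doteq(D+2)\,z_1,\qquad (x,z)=(z_1,0).
\end{array}
$$

In each case the equations determine $(x,z)$ from the arguments. The operation is defined if all its equations hold and $(x,z)$ is legal. We take $B$ large enough that $|P-Q|\le B$ whenever all the points involved are legal.

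*If the program does not halt.* By lemma 1, it suffices to find $v(g)$ under the assumption that $v(g)\ne\bot$. Give each gate in the subcircuit of $g$ two rational unknowns $x,z$, and impose the following linear equations:

- each input equals its label;
- $z=0$ for each argument that is required to be a bit;
- $(x,z)=(1-x_1,0)$ at a $\neg$ gate, and $(x,z)=(x_1+x_2,0)$ at a $\dotplus$ gate;
- all the equations of the seed, step and halt gates, except $z=uu'$. A register is expressed through the unknowns $x$ of its bits.

The true values solve this system. We claim that in any solution of the associated homogeneous system, every gate satisfies

$$x=sz\quad\text{for some }s\in S. \tag{4}$$

We use induction along the circuit. An argument that is required to be a bit has $z=0$, and hence $x=0$ by (4). So all registers of the current gate vanish, and each $\doteq$ becomes an equality. Inputs, $\neg$ gates and $\dotplus$ gates have $x=z=0$. A seed gate satisfies (4) with $s=Dn_j+j$.

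At a step gate we have $z=z_1=z_2$. If this number is zero, then $x_1=0$ and so $x=0$. Otherwise let $s_1,s_2\in S$ be the slopes of the two arguments, and let $s=x/z$. Then

$$s_2=M(s_1-1)+Dr+j,\qquad s=a_{jr}(s_1-1)+Db_{jr}+j. \tag{5}$$

Members of $S$ are 1 or 2 mod $D$. If $s_1\equiv2$, then $s_2\equiv M+j$, which is $-1$ or $0$ mod $D$. This is impossible since $D\ge4$. So $s_1=Dn+1$ for some $n\ge0$, and $s_2=D(Mn+r)+j$. It follows that $Mn+r\in O_j$ and $s=D\,T_j(Mn+r)+j\in S$.

At a halt gate, $x_1=(D+2)z_1$ and also $x_1=s_1z_1$ with $s_1\in S$. Since $D+2\notin S$, we get $z_1=0$, so the output is $(0,0)$. This proves (4).

The differences between distinct legal values are $\pm(1,0)$, $\pm(0,1)$ and $\pm(1,-1)$. None satisfies (4), because $s>0$. Thus $v(g)$ is the only legal value that $g$ takes in any solution of the linear system. We test all three values for all gates in parallel, in $\mathbf{NC}^2$ by lemma 0.

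*If the program halts.* For each $s\in S$ we build a formula $F_s$ from seeds and steps, using fresh variables for all bit arguments. We call $s$ the slope of its top gate. Let $F_{Dn_j+j}$ be $\mathrm{seed}_j$. For $N=Mn+r\in O_j$, we form

$$F_{D\,T_j(N)+j}=\mathrm{step}_{jr}\big(F_{Dn+1},\,F_{DN+j}\big)$$

unless this slope already has a formula. Since $n\le N$, this constructs all the formulas with $j=1$ by induction, and then all those with $j=2$. The slopes at each step gate satisfy (5).

Let $G=\mathrm{halt}(F_{D+2})$. This is a partial Boolean gate. We claim that it is not affine modulo any prime $p$.

Suppose it agrees mod $p$ with an affine function $\lambda$. The formula is defined and equal to 0 on the all-zero input. The same is true if we turn on just one of the arguments $u,u'$ of a seed, or one positive and one negative bit of a register. Hence $\lambda$ has no constant term, ignores $u$ and $u'$, and is a linear form in the register values.

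Let $y$ be an assignment of an integer pair $(x,z)$ to each seed and step gate of $G$. Let $\rho(y)$ list the differences $P-Q$ for all the equations $P\doteq Q$ in $G$, and let $\zeta(y)$ be the coordinate $z$ of the gate feeding the halt gate. Both $\rho$ and $\zeta$ are linear in $y$.

If $y$ is a standard basis vector, all its pairs are legal. Set the registers to $\rho(y)$, and set $u=u'=z$ at each seed. Then $G$ is defined, its gates take the values $y$, and its output is $\zeta(y)$. Therefore

$$\lambda(\rho(y))\equiv\zeta(y)\pmod p$$

for basis vectors, and by linearity for every integer vector $y$.

Now assign $(s,1)$ to each gate of slope $s$. By (5) and the choice of slopes, every difference $P-Q$ is zero. So $\rho(y)=0$ while $\zeta(y)=1$, a contradiction.

Thus $\{\neg,\dotplus,G\}$ violates (d). It violates (a), (b) and (c) as in the example of section 4. Theorem 1 applies, and substituting the formula for $G$ shows that $\mathrm{CV}(A)$ is $\mathbf P$-complete. ∎

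**Corollary.** *Assume $\mathbf P\ne\mathbf{NC}$. Given an algebra $A$ of order four, it is undecidable whether $\mathrm{CV}(A)$ is in $\mathbf{NC}$, and undecidable whether it is $\mathbf P$-complete. For order at most three, both questions are decidable.*

## 7 From circuits to CAs

The algebras of theorem 3 have many operations of high arity. At the cost of more elements we can use a single binary operation, and make its CA as hard as an arbitrary circuit.

**Lemma 7.** *From any algebra $A$ we can compute a binary algebra $\hat A$ such that $\mathrm{CV}(A)$ reduces in logarithmic space to predicting the CA of $\hat A$, and $\mathrm{CV}(\hat A)$ reduces in logarithmic space to finding the gate values of a circuit over $A$.*

**Proof.** Let $k$ be the largest arity in $A$. A *head* consists of a flag bit and $k$ slots holding elements of $A$. An element of $\hat A$ is a tuple $(h,u,\iota,h',u')$, where $h,h'$ are heads, $u,u'\in A$, and $\iota$ is an instruction. A product takes $h,u$ from its left factor and $\iota,h',u'$ from its right factor. It then executes $\iota$, which is one of the following:

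- *idle*: do nothing;
- $\mathsf H$: exchange $h$ and $h'$;
- $\mathsf T$: exchange $u$ and $u'$;
- $\mathsf L_j$: copy $u$ into slot $j$ of $h$;
- $\mathsf W_f$, for an operation $f$ of $A$: if the flag of $h$ is 1, replace $u$ by $f$ applied to the initial slots of $h$.

In any circuit over $\hat A$, we find a gate's instruction by following right arguments back to an input. Given the instructions, each flag is a copy of a known flag of an argument, so it too can be traced to an input. Each remaining component is then a copy of an earlier component, or an operation of $A$ applied to earlier components. Eliminating the copies leaves a circuit over $A$. All of this takes logarithmic space.

For the other reduction, fill sites $0,\dots,W-1$ of the initial row with idle instructions, and put a program in the sites to their right. Set all flags to 0, except that of one unprimed head at a site $o<W$.

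At time $t$, column $x$ executes the instruction initially at $x+t$. So each instruction sweeps leftward across the first $W$ columns, and each of these columns sees the program in order. Regard their components $u$ as a tape. A sweep of $\mathsf T$ shifts the tape one site to the left. A sweep of $\mathsf H$ does the same to the heads, and no flag enters from the right.

Take a circuit over $A$ with gates $1,\dots,n$. Reserve the tape entry initially at $o+i$ for gate $i$, and fill in the inputs. For each other gate $i=f(i_1,\dots,i_q)$ in turn, run

$$\mathsf T^{i_1}\mathsf L_1\mathsf H^{i_1}\ \cdots\ \mathsf T^{i_q}\mathsf L_q\mathsf H^{i_q}\ \ \mathsf T^{i}\,\mathsf W_f\,\mathsf H^{i},$$

read from left to right. Each block brings the required entry under the flagged head, uses it, and restores the relative position of head and tape. Finish with $\mathsf T^n$.

Let $o$ be the total number of $\mathsf H$ instructions, and let $W=o+n+1$. The flagged head stays in $[0,o]$. Since entries only move left, none leaves the tape before its last use. The value of gate $n$ ends at site 0, at the bottom of the light-cone. The initial row has polynomial length and can be written in logarithmic space. ∎

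Applying this to theorem 3 gives the following.

**Theorem 4.** *From a Collatz program we can compute a finite binary algebra with the following properties. If the program halts, predicting its CA is $\mathbf P$-complete. If not, its CA and all other circuits over it can be evaluated in $\mathbf{NC}^2$.*

**Corollary.** *Assume $\mathbf P\neq\mathbf{NC}$. Let $\mathcal C$ be any recursively enumerable class of finite binary algebras whose CAs are all in $\mathbf{NC}$. Then some binary algebra outside $\mathcal C$ has its* CIRCUIT VALUE *problem in $\mathbf{NC}^2$. In particular:*

1. *Given a finite binary algebra, it is undecidable whether its CA is in $\mathbf{NC}$, and undecidable whether its* CIRCUIT VALUE *problem is.*
2. *Some binary algebra with* CIRCUIT VALUE *in $\mathbf{NC}^2$ is not a homomorphic image of a subalgebra of any iterated quasidirect product of finite commutative semigroups with affine local operations.*

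**Proof.** If $\mathcal C$ contained all such algebras, a program would fail to halt exactly when its algebra from theorem 4 belongs to $\mathcal C$. Non-halting would then be recursively enumerable, and halting decidable. Statement 1 follows at once. For statement 2, the algebras that do decompose in this way can be enumerated, and their CAs are in $\mathbf{ACC}^1$ by theorem 1 and lemma 2 of [12]. ∎

## 8 Conclusion

For algebras with at most three elements, linear methods like those of Moore and Pnin account for all fast circuit evaluation, unless $\mathbf P=\mathbf{NC}$. A bounded number of linear stages evaluates the circuit, or else the problem is $\mathbf P$-complete.

With four elements, linear algebra over the rationals becomes useful, and whether it succeeds can depend on an arbitrary computation. Assuming $\mathbf P\ne\mathbf{NC}$, no finite list of identities or decomposition theorems with checkable hypotheses can then describe all the quickly predictable algebras. The classifications of monoids, quasigroups and semirings have no effective extension to all finite algebras.

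We have not shown that every four-element algebra falls on one side or the other. Also, the fast algorithm in theorems 3 and 4 is in $\mathbf{NC}^2$, and we do not know whether this can be lowered to $\mathbf{ACC}^1$. Finally, the reduction in theorem 1 has size $\mathcal O(n^K)$, where $K$ depends on the gates and may be enormous. It would be interesting to know whether gates that require a large $K$ allow a correspondingly large polynomial speedup in parallel.
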